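# Dispersion of Randomly Rotated Lattices in Fast Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vituri and Feder found the Poltyrev capacity and the dispersion of infinite constellations in real fast fading with receiver channel state information. We ask how far their achievability result extends when the constellation is a given lattice, which the transmitter only scales and rotates at random. For regular fading and maximum likelihood decoding, we give three inequalities between the fading law and the behavior of the lattice in white Gaussian noise. For lattice sequences whose normalized equivocation converges, the strict inequalities suffice for attaining both the capacity and the dispersion, and the weak inequalities are necessary. In particular, second order optimality in white noise implies second order optimality, after rotation, in every regular fading channel. Goodness in white noise is not needed. In Rayleigh fading, every lattice sequence whose decoding and smoothing thresholds are both within 1.35 dB of the ideal becomes second order optimal. We also find the exact threshold for vanishing error probability of the rotated sequence.

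## I. Introduction

Poltyrev [1] studied coding without a power constraint. The code is an infinite constellation, and its normalized log density (NLD) takes the place of the rate. Ingber, Zamir and Feder [2] found the dispersion of this model in additive white Gaussian noise (AWGN). For fast fading known at the receiver, Vituri and Feder [3] showed that the best NLD in dimension $n$ at error probability $\epsilon$ is
$$\delta^*-\sqrt{\frac Vn}\,Q^{-1}(\epsilon)+O\Big(\frac{\ln n}{n}\Big),\qquad \delta^*=E\Big\{\tfrac12\ln\frac{H^2}{2\pi e\sigma^2}\Big\},\quad V=\tfrac12+\mathrm{Var}(\ln H).\tag{1}$$

The constellation in [3] is a tiled random code. Vituri [4, Sec. 4.5] extended the analysis to lattices. The fading capacity is also attained by an algebraic ensemble [5] and by polar lattices designed for the channel [6], and number field lattices come within a constant gap [7]. Each of these results supplies its own lattice.

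A different approach takes a given lattice and rotates it, so that a deep fade is spread over all its coordinates. This is the signal space diversity of Boutros and Viterbo [8]. Guillén i Fàbregas and Viterbo [9] compared algebraic and random rotations numerically with the sphere bound.

In this paper we determine, up to the cases of equality, which lattices attain the first two terms of (1) after a uniformly random rotation. The class contains every lattice sequence that is second order optimal in AWGN. It also contains sequences that stay a fixed number of decibels away from the AWGN capacity. At first order, rotation turns every AWGN-good sequence into one that attains $\delta^*$.

All statements concern block error probability under maximum likelihood (ML) decoding. We make no claim about the third term of (1). The converse concerns the average over rotations, and does not exclude exceptional rotations.

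The proof starts from a first order formula for the equivocation. Formulas of this kind were predicted by the replica method [10], [11], and proved for i.i.d. inputs under restrictions on the channel matrix in [12], [13]. We prove the lattice version that we need. Its precision is only $o(n)$ nats, whereas the dispersion requires $o(\sqrt n)$. The main step is to deduce from it that a wrong decision is either close to the transmitted point, or leaves a residual almost orthogonal to the noise. Errors of the first kind are controlled by the decoding threshold of the lattice. Errors of the second kind are counted to within $e^{o(\sqrt n)}$ through its smoothing threshold.

Section II gives the definitions, and Section III links them to the power constrained channel. Section IV states and proves the main result. Section V gives examples, and Section VI summarizes. The lemmas are proved in the appendices.

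## II. Basic Definitions

### A. Notation

Vectors and matrices are bold, except for lattice points $\lambda$. Logarithms are natural, and $Q$ is the standard Gaussian tail function. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. $W_1$ and $W_2$ are Wasserstein distances. The uniform probability measure on a torus $\mathbb R^n/\Lambda$ is denoted by $\mathrm{unif}$.

### B. Channel Model

The channel is $Y_i=H_iX_i+Z_i$, where the $Z_i\sim\mathcal N(0,\sigma^2)$ and the $H_i>0$ are independent i.i.d. sequences. The receiver knows the $H_i$. Throughout, the fading is *regular*: $H$ has a density, $E\{H^2\}=1$, and $\Pr\{H\le h\}=O(h^\alpha)$ for some $\alpha>0$. This covers the regular distributions of [3]. Put
$$G=H^2e^{-2E\{\ln H\}},\qquad\text{so that}\quad E\{\ln G\}=0,\quad 1<E\{G\}<\infty,\quad 1<E\{1/G\}\le\infty .$$
In Rayleigh fading $H^2$ is exponential, $E\{G\}=1.781\ldots$ and $E\{1/G\}=\infty$.

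Let $\Lambda_n\subset\mathbb R^n$ be lattices with cell volume $(2\pi e)^{n/2}$. The transmitter uses $a\mathbf U\Lambda_n$. The rotation $\mathbf U$ is uniform on $SO(n)$, independent of the channel, and known at both ends. With $\rho=a^2e^{2E\{\ln H\}}/\sigma^2$, the NLD is $\delta^*-\frac12\ln\rho$. After division by $\sigma$ the channel becomes
$$\mathbf y=\mathbf H\mathbf U\mathbf x+\mathbf z,\qquad \mathbf x\in\Lambda_n,\quad \mathbf z\sim\mathcal N(0,\mathbf I),\quad \mathbf H=\mathrm{diag}(\sqrt{g_i}),\tag{2}$$
with gains $g_i=\rho G_i$. Let $\bar P_e(n,\rho)$ be the ML error probability, averaged over the fading and $\mathbf U$.

**Definition 1** (Optimal sequence). The sequence $(\Lambda_n)$ is *optimal* if, for every $\epsilon\in(0,1)$,
$$\bar P_e(n,\rho_n)\to\epsilon,\qquad \rho_n=\exp\big(2\sqrt{V/n}\,Q^{-1}(\epsilon)\big).$$
The corresponding NLD is $\delta^*-\sqrt{V/n}\,Q^{-1}(\epsilon)$. Optimality in AWGN is defined in the same way, with $H=1$.

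### C. Lattices in White Noise

For a lattice $\Lambda$, let $P_e(\Lambda,\gamma)$ be its ML error probability in AWGN of variance $1/\gamma$. For $\mathbf M\succ0$ and $\mathbf w\sim\mathcal N(0,\mathbf M^{-1})$, the *equivocation* $F(\mathbf M)$ is the discrete conditional entropy of $\mathbf w$ given $\mathbf w\bmod\Lambda$.

Let $D_n(s)$ be the relative entropy of $\mathcal N(0,s\mathbf I)\bmod\Lambda_n$ with respect to $\mathrm{unif}$. This is the capacity of the mod-$\Lambda_n$ channel [14]. It is nonincreasing in $s$, and the chain rule gives
$$D_n(s)=F(\mathbf I/s)-\tfrac n2\ln s.\tag{3}$$

**Definition 2** (Decoding and smoothing thresholds).
$$\mu_d=\inf\{\gamma:P_e(\Lambda_n,\gamma)\to0\},\qquad \mu_s=\inf\{s:D_n(s)=o(\sqrt n)\}.$$

Both lie in $[1,\infty]$, by (3) and Lemma 2 below. The sequence is *AWGN-good* if $\mu_d=1$.

**Definition 3** (Convergent sequence). The sequence is *convergent* if $F(\gamma\mathbf I)/n$ has a finite limit $\phi(\gamma)$ for every $\gamma>0$.

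If $\mu_d<\infty$, every subsequence has a convergent subsequence. This follows from Lemma 2 and the Lipschitz bound (9) below.

## III. Relation to the Power Constrained Model

A code of power $P$ and rate $R$ has equivocation at least $R-\frac12\ln(1+\gamma P)$ per symbol in AWGN of variance $1/\gamma$. The largest rate compatible with the curve $\phi$ is therefore
$$R(P)=\inf_{\gamma>0}\big\{\phi(\gamma)+\tfrac12\ln(1+\gamma P)\big\}.$$
We call it the *local rate* of the sequence at power $P$. It will be compared with the power constrained fading capacity
$$C(P)=\tfrac12E\{\ln(1+PG)\}.$$

By Lemma 2, $\phi(\gamma)=0$ for $\gamma>\mu_d$. By (3), $\phi(1/s)=\frac12\ln s$ for $s>\mu_s$. Hence
$$e^{2R(P)}\le\min\{1+\mu_dP,\ \mu_s+P\}.\tag{4}$$

Put $K(P)=e^{2C(P)}$. It is concave, since $K''/K=-\mathrm{Var}(G/(1+PG))$. Also $K(0)=1$, and $K(P)>1+P$ for $P>0$ by Jensen's inequality. Concavity and monotone convergence give
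$$\frac{K(P)-1}{P}\uparrow E\{G\}\quad(P\downarrow0),\qquad K(P)-P\uparrow E\{1/G\}\quad(P\uparrow\infty).\tag{5}$$

## IV. Main Result

**Theorem 1.** Let the fading be regular and let $(\Lambda_n)$ be convergent. The sequence is optimal if
$$\mu_d<E\{G\},\qquad \mu_s<E\{1/G\},\qquad R(P)<C(P)\ \text{ for all }P>0.\tag{6}$$
Conversely, if it is optimal, then (6) holds with $\le$ in place of each $<$.

**Theorem 2.** Under the same assumptions, let
$$\rho^*=\inf\{\rho:\ \mu_d\le\rho E\{G\}\ \text{ and }\ R(P)\le C(\rho P)\text{ for all }P>0\}.$$
Then $\bar P_e(n,\rho)\to0$ for $\rho>\rho^*$, and $\bar P_e(n,\rho)\not\to0$ for $\rho<\rho^*$.

The next two corollaries do not assume convergence.

**Corollary 1.** In regular fading, a lattice sequence is optimal if, for some $P_0>0$,
$$\mu_d<\frac{K(P_0)-1}{P_0}\qquad\text{and}\qquad \mu_s<K(P_0)-P_0.\tag{7}$$
In particular, it is optimal in each of the following cases:

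1. It is AWGN-good and $\mu_s<E\{1/G\}$. In Rayleigh fading any finite $\mu_s$ suffices.
2. It is optimal in AWGN.
3. The fading is Rayleigh and $\mu_d,\mu_s\le1.367$. This includes thresholds of up to 1.35 dB.

*Proof.* It suffices to treat convergent subsequences, whose thresholds are no larger. By (5) and (7), $K(P)>1+\mu_dP$ for $P\le P_0$, and $K(P)>\mu_s+P$ for $P\ge P_0$. Together with (4) and (5), this gives (6).

In case 1, take $P_0$ large. In case 2, clearly $\mu_d=1$, and Section IV-B shows that $\mu_s=1$. In case 3, take $P_0=1$. With $x=1/E\{G\}=0.56145\ldots$ we have $\ln K(1)=e^x\int_x^\infty e^{-t}\,dt/t=0.8617\ldots$, so $K(1)-1>1.367$. ∎

**Corollary 2.** In regular fading, $\bar P_e(n,\rho)\to0$ for every $\rho>\mu_d$. Thus every AWGN-good sequence attains $\delta^*$ after a random rotation.

*Proof.* Along convergent subsequences, (4) gives $e^{2R(P)}\le1+\mu_dP\le K(\mu_dP)$. Hence $\rho^*\le\mu_d$. ∎

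In terms of $a^2/\sigma^2=\rho E\{G\}$, the fading threshold lies between $\mu_d$ and $\mu_dE\{G\}$. The factor $E\{G\}$, which is 2.5 dB in Rayleigh fading, was identified in [3] as the loss of the best constellation. It is also the largest loss that a randomly rotated lattice can suffer.

### A. The Equivocation of a Rotated Lattice

The first lemma is the lattice form of the I-MMSE identities [15], [16]. It and Lemma 2 hold for any cell volume.

**Lemma 1** (Derivatives). Let $\boldsymbol\Sigma=\mathrm{Cov}(\mathbf w\mid\mathbf w\bmod\Lambda)$. For symmetric $\mathbf A$, the first two derivatives of $F(\mathbf M+t\mathbf A)$ at $t=0$ are
$$-\tfrac12E\,\mathrm{tr}(\mathbf A\boldsymbol\Sigma)\qquad\text{and}\qquad\tfrac12E\,\mathrm{tr}(\mathbf A\boldsymbol\Sigma\mathbf A\boldsymbol\Sigma).$$
In particular, $F$ is convex and nonincreasing.

*Proof.* See Appendix A. ∎

**Lemma 2** (Error probability and equivocation). For any sequence of lattices, $F(\gamma\mathbf I)\to0$ implies $P_e(\Lambda_n,\gamma)\to0$. The latter implies $F(\gamma'\mathbf I)\to0$ for all $\gamma'>\gamma$.

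*Proof.* See Appendix B. ∎

Now fix deterministic gains $\mathbf g$ in (2), and define
$$f_n(\mathbf g)=\tfrac1nE\{F(\mathbf U^T\mathrm{diag}(\mathbf g)\mathbf U)\}.$$
Decoding amounts to guessing $\mathbf z$ from the *observation* $(\mathbf U,\ \mathbf z\bmod\mathbf H\mathbf U\Lambda_n)$. Let $\mathbf m$ and $\boldsymbol\Gamma$ be the conditional mean and covariance of $\mathbf z$ given the observation. Let $\mathbf z'$ be a conditionally independent copy of $\mathbf z$, and put $q_i=E\{\Gamma_{ii}\}\in[0,1]$. By Lemma 1,
$$g_i\frac{\partial f_n}{\partial g_i}=-\frac{q_i}{2n},\tag{8}$$
and therefore
$$|f_n(\mathbf g)-f_n(\mathbf g')|\le\frac1{2n}\sum_i|\ln g_i-\ln g_i'|.\tag{9}$$
The same bound holds for each fixed $\mathbf U$.

On $[\frac12,1]$, the function $t\mapsto nf_n(t\mathbf g)$ has first derivative in $[-n,0]$ and second derivative $E\|\boldsymbol\Gamma(t\mathbf g)\|_F^2/(2t^2)$. Hence
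$$\int_{1/2}^1E\|\boldsymbol\Gamma(t\mathbf g)\|_F^2\,dt\le2n.\tag{10}$$

Rotation invariance gives one more identity:
$$g_iq_j-g_jq_i=(g_i-g_j)\,c_{ij},\qquad c_{ij}=E\{\Gamma_{ii}\Gamma_{jj}+\Gamma_{ij}^2\}.\tag{11}$$
To prove it for $g_i\ne g_j$, add $t$ to the entries $(i,j)$ and $(j,i)$ of $\mathrm{diag}(\mathbf g)$. The eigenvalues $g_i$ and $g_j$ move by $\pm t^2/(g_i-g_j)+O(t^4)$. The averaged equivocation depends only on the eigenvalues, so by (8) its second derivative is $(q_j/g_j-q_i/g_i)/(g_i-g_j)$. By Lemma 1 it is also $c_{ij}/(g_ig_j)$. For $g_i=g_j$, (11) holds by symmetry.

For a sequence of gain vectors and a positive variable $G'$ with $E|\ln G'|<\infty$, write $\mathbf g\to G'$ if the empirical law of the $\ln g_i$ converges in $W_1$ to the law of $\ln G'$.

**Lemma 3** (Rotated equivocation). If $(\Lambda_n)$ is convergent and $\mathbf g\to G'$, then
$$f_n(\mathbf g)\to\sup_{P>0}\big\{R(P)-\tfrac12E\ln(1+PG')\big\}.$$

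*Proof.* See Appendix C. ∎

We call $\mathbf g\to G'$ *typical* if, in addition, $n^{-b}\le g_i\le n$ for some constant $b$ and all large $n$. If $\rho_n\to\rho$, then almost surely $(\rho_nG_i)_{i\le n}\to\rho G$ is typical. This follows from the strong law, regularity and the Borel–Cantelli lemma.

### B. Proof of Converse Part

*Theorem 2.* Suppose that $\bar P_e(n,\rho)\to0$, and fix $t>1$. Let $\mathbf M=\mathbf U^T\mathrm{diag}(\rho G_i)\mathbf U$, so that $E\{\mathbf M\}=\rho E\{G\}\mathbf I$. The error probability given $\mathbf M$ is $P_e(\mathbf M^{1/2}\Lambda_n,1)$. It tends to zero uniformly on some events $\mathcal G_n$ with $\Pr\{\mathcal G_n\}\to1$. By Lemma 2, so does $F(t\mathbf M)$.

For large $n$, monotonicity and Jensen's inequality give
$$F(t^2\rho E\{G\}\mathbf I)\le F(tE\{\mathbf M\mid\mathcal G_n\})\le E\{F(t\mathbf M)\mid\mathcal G_n\}\to0.$$
Hence $\mu_d\le t^2\rho E\{G\}$.

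By (9), the variables $F(t\mathbf M)/n$ are uniformly integrable, so their mean tends to zero. Lemma 3 and Fatou's lemma then give $R(P)\le C(t\rho P)$ for all $P$. Letting $t\downarrow1$ shows that $\rho\ge\rho^*$.

*Theorem 1.* An optimal sequence has $\bar P_e(n,\rho)\to0$ for every $\rho>1$. By the above, $\mu_d\le E\{G\}$ and $R\le C$. To bound $\mu_s$ we use the following lemma.

**Lemma 4** (Smoothing). Fix $0<s<s'$. Let $\mathbf w\neq0$ be a rotation invariant random vector. Let $\mathcal A$ be an event of probability at least $1/n$ on which $\|\mathbf w\|^2\le ns$. Suppose that
$$\Pr\{\mathcal A,\ \mathbf w\bmod\Lambda_n\in S\}\le e^\ell\,\mathrm{unif}(S)\quad\text{for all }S.$$
Then $D_n(s')\le\ell+O(\ln n)$.

*Proof.* See Appendix D. ∎

Define the information density
$$L(\mathbf z)=\tfrac12\sum_i\ln g_i+\tfrac12\big(n-\|\mathbf z\|^2\big).$$
For $g_i=\rho_nG_i$, the central limit theorem gives
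$$L/\sqrt{nV}\to\mathcal N\big(Q^{-1}(\epsilon),1\big)\quad\text{in distribution}.\tag{12}$$
Given $\mathbf H$ and $\mathbf U$, the vector $\mathbf w=\mathbf U^T\mathbf H^{-1}\mathbf z$ has density $(2\pi e)^{-n/2}e^L$. Decoding is correct when $\mathbf w$ lies in a certain fundamental region of $\Lambda_n$. Therefore
$$\Pr\{\text{correct},\ L\le\ell,\ \mathbf w\bmod\Lambda_n\in S\}\le e^\ell\,\mathrm{unif}(S).\tag{13}$$

We may assume $E\{1/G\}<\infty$. Take $s>E\{1/G\}$, $\tau>0$ and $\epsilon=\frac12$. Let $\mathcal A$ be the event that decoding is correct, $L\le\tau\sqrt n$, and $\|\mathbf w\|^2\le ns$. By optimality, (12) and the law of large numbers,
$$\liminf\Pr\{\mathcal A\}\ge\tfrac12-Q(\tau/\sqrt V)>0.$$
Lemma 4 and (13) give $D_n(s')\le\tau\sqrt n+O(\ln n)$ for all $s'>s$. Since $\tau$ is arbitrary, $\mu_s\le E\{1/G\}$. ∎

The last argument also applies when $G=1$. It shows that a sequence which is optimal in AWGN has $\mu_s=1$.

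### C. Near and Far Errors

We analyze the decoder that guesses $\mathbf z'$. In Lemmas 5 and 6 the gains are deterministic, and probabilities include the rotation. First, an approximately correct guess can be completed to a correct one.

**Lemma 5** (Near errors). Let $\mathbf g\to\rho G$ be typical, with $\mu_d<\rho E\{G\}$. For all small enough $\eta>0$, the ML error probability is at most
$$\Pr\{\|\mathbf z-\mathbf z'\|^2>\eta n\}+o(1).$$

*Proof.* See Appendix E. ∎

Next, at capacity, a guess which is not near $\mathbf z$ is almost orthogonal to it.

**Lemma 6** (Dichotomy). Assume (6), and let $\mathbf g\to G$. There are $t_n\in[1-n^{-3/4},1]$ such that, for the gains $t_n\mathbf g$,
$$\Pr\{\|\mathbf z-\mathbf z'\|^2>\eta n,\ |\mathbf z^T\mathbf B\mathbf z'|>\eta n\}\to0.$$
This holds for all $\eta>0$ and all deterministic diagonal matrices $\mathbf B$ with uniformly bounded entries.

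*Proof.* See Appendix F. ∎

An almost orthogonal guess corresponds to a lattice point in a half-space far from the origin. There, a rotation can replace the averaging over lattices in the Minkowski–Hlawka theorem.

**Lemma 7** (Far errors). Fix $s>\mu_s$ and $b,\tau>0$. Let $\mathbf e$ be a unit vector, and let $\mathcal E$ be a compact subset of
$$\{\mathbf x:\ \langle\mathbf x,\mathbf e\rangle\ge\sqrt{ns},\ \|\mathbf x\|\le n^b\}.$$
Suppose that the $n^{-2}$-neighborhood $\mathcal E^+$ of $\mathcal E$ has volume at most $(2\pi e)^{n/2}e^{-\tau\sqrt n}$. Then
$$\Pr\{\mathbf U\Lambda_n\cap\mathcal E\ne\emptyset\}\to0,$$
uniformly in $\mathbf e$ and $\mathcal E$.

*Proof.* See Appendix G. ∎

### D. Proof of Direct Part

*Theorem 2.* Let $\rho>\rho'>\rho^*$, and fix a typical realization $\mathbf g\to\rho G$. By convexity, (8) and Lemma 3,
$$\Big(1-\frac{\rho'}\rho\Big)\frac1{2n}\sum_iq_i\le f_n\Big(\frac{\rho'}\rho\mathbf g\Big)-f_n(\mathbf g)\to0.$$
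Thus $E\|\mathbf z-\mathbf z'\|^2=2\sum_iq_i=o(n)$. Lemma 5 and dominated convergence give $\bar P_e(n,\rho)\to0$.

*Theorem 1.* Fix $\epsilon$, a number $\tau>0$, and a typical realization of $(\rho_nG_i)$. Multiply the gains by the factor $t_n$ of Lemma 6, and call the result $\mathbf g$. This can only increase the error probability, and it changes $L$ by $O(n^{1/4})$.

Since $\mu_s<E\{1/G\}$, there is $g_0>0$ such that
$$d=E\{1/\max(G,g_0)\}>\mu_s.$$
Fix $s\in(\mu_s,d)$. Choose $\eta$ small enough for Lemma 5 and such that $(d-\eta)/\sqrt d>\sqrt s$. Let $\mathbf B=\mathrm{diag}(1/\max(g_i,g_0))$, and define
$$\mathcal E(\mathbf z)=\big\{\mathbf H^{-1}(\mathbf z-\mathbf v):\ L(\mathbf v)\ge\tau\sqrt n,\ |\mathbf z^T\mathbf B\mathbf v|\le\eta n\big\}.$$
The vector $\mathbf H^{-1}(\mathbf z-\mathbf z')$ belongs to $\mathbf U\Lambda_n$. By Lemmas 5 and 6, the error probability is therefore at most
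$$\Pr\{L(\mathbf z')<\tau\sqrt n\}+\Pr\{\mathbf U\Lambda_n\cap\mathcal E(\mathbf z)\ne\emptyset\}+o(1).\tag{14}$$

We apply Lemma 7 conditionally on $\mathbf z$, which is independent of $\mathbf U$. With probability tending to one, $\|\mathbf z\|^2\le2n$ and $\mathbf z^T\mathbf B\mathbf z=n(d+o(1))$. We check the three hypotheses for such $\mathbf z$.

*Half-space.* Let $\mathbf e=\mathbf H\mathbf B\mathbf z/\|\mathbf H\mathbf B\mathbf z\|$. Since $g_iB_{ii}\le1$, we have $\|\mathbf H\mathbf B\mathbf z\|^2\le\mathbf z^T\mathbf B\mathbf z$. For $\mathbf x\in\mathcal E(\mathbf z)$ and large $n$,
$$\langle\mathbf x,\mathbf e\rangle=\frac{\mathbf z^T\mathbf B\mathbf z-\mathbf z^T\mathbf B\mathbf v}{\|\mathbf H\mathbf B\mathbf z\|}\ge\sqrt n\,\frac{d-\eta-o(1)}{\sqrt d}\ge\sqrt{ns}.$$

*Radius.* We have $\sum_i\ln g_i=o(n)$, so $L(\mathbf v)\ge0$ implies $\|\mathbf v\|^2\le2n$. By typicality, $\|\mathbf x\|$ is at most a fixed power of $n$.

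*Volume.* Moving $\mathbf x$ by $n^{-2}$ moves $\mathbf v=\mathbf z-\mathbf H\mathbf x$ by at most $n^{-3/2}$. Hence $L(\mathbf z-\mathbf H\mathbf x)\ge\tau\sqrt n/2$ on $\mathcal E^+$. The function $(2\pi e)^{-n/2}e^{L(\mathbf z-\mathbf H\mathbf x)}$ is a probability density in $\mathbf x$, so
$$\mathrm{vol}(\mathcal E^+)\le(2\pi e)^{n/2}e^{-\tau\sqrt n/2}.$$

Thus the second term of (14) tends to zero. In the first term, $\mathbf z'$ has the law of $\mathbf z$. Return to the original gains and average over the fading. Dominated convergence and (12) give
$$\limsup\bar P_e(n,\rho_n)\le\lim\Pr\{L\le2\tau\sqrt n\}=Q\big(Q^{-1}(\epsilon)-2\tau/\sqrt V\big).$$

In the other direction, (13) holds for each fixed $\mathbf U$. Every rotation therefore has error probability at least $\Pr\{L\le-\tau\sqrt n\}-e^{-\tau\sqrt n}$. Letting $\tau\downarrow0$ proves that $\bar P_e(n,\rho_n)\to\epsilon$. ∎

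The lower bound holds for every rotation, and the average attains it. Hence, under (6), all but a vanishing fraction of the rotations have error probability $\epsilon+o(1)$.

## V. Examples

We show that none of the three conditions in (6) follows from the other two.

A ball of radius $\sqrt m$ in $\mathbb R^m$ has volume at most $(2\pi e)^{m/2}/\sqrt{\pi m}$. By the Minkowski–Hlawka argument of [2], there is a lattice $\Lambda_m^\circ$ of cell volume $(2\pi e)^{m/2}$ whose Voronoi cell contains all but a fraction $1/\sqrt{\pi m}$ of the sphere of radius $\sqrt m$. Since the cell is convex,
$$P_e(\Lambda^\circ_m,\gamma)\le\Pr\{\chi_m^2>\gamma m\}+1/\sqrt{\pi m}.$$
This sequence is optimal in AWGN. It has $\mu_d=\mu_s=1$ and $\phi(\gamma)=\frac12\ln^+(1/\gamma)$.

For a constant $c>0$, consider
$$\Lambda_n=c^{-1}\Lambda^\circ_m\times c^{\,m/(n-m)}\Lambda^\circ_{n-m}.$$
Both $F(\gamma\mathbf I)$ and $D_n(s)$ are additive over the two factors.

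**Example 1.** Let $m=\lfloor n^{3/4}\rfloor$ and $c>1$. Then $\mu_d=c^2$, $\mu_s=1$ and $R(P)=\frac12\ln(1+P)<C(P)$. The sequence is optimal if $c^2<E\{G\}$. If $c^2>E\{G\}$, it is not optimal and $\rho^*E\{G\}=\mu_d$. In that case fading causes no loss in its threshold.

**Example 2.** Let $m=\lfloor n^{3/4}\rfloor$ and $c<1$. Then $\mu_d=1$, $\mu_s=c^{-2}$, and $R$ is as in Example 1. If $c^{-2}>E\{1/G\}$, the rotated sequence attains the capacity but not the dispersion.

**Example 3.** Let $m=\lfloor n/2\rfloor$ and $c>1$, in Rayleigh fading. Then $\mu_d=\mu_s=c^2$, and
$$\phi(\gamma)=\tfrac14\ln^+\frac{c^2}\gamma+\tfrac14\ln^+\frac1{c^2\gamma},\qquad e^{2R(1)}=2c.$$
For $c^2=1.36$ the sequence is optimal, although it is 1.3 dB from capacity in AWGN. For $c^2=1.5$ the first two conditions of (6) hold. However, $2c>K(1)$, so the sequence does not even attain $\delta^*$.

## VI. Summary

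For convergent lattice sequences in regular fading, three comparisons decide, up to equality, whether a random rotation attains the capacity and dispersion of [3]. The decoding threshold is compared with $E\{G\}$, the smoothing threshold with $E\{1/G\}$, and the local rate with the power constrained capacity. A sequence which is optimal in AWGN satisfies all three strictly, and so does every sequence whose two thresholds are close enough to one.

## Appendix A: Proof of the Derivatives Lemma

A linear change of variables reduces the claim to $\mathbf M=\mathbf I$. In terms of differential entropies, $F=h(\mathbf w)-h(\mathbf w\bmod\Lambda)$. Let $p$ be the density of $\mathbf w\bmod\Lambda$, and put $\mathbf S=\nabla^2\ln p$. Differentiating the periodized Gaussian gives $\boldsymbol\Sigma=\mathbf I+\mathbf S$.

If the covariance of $\mathbf w$ is $\mathbf I+t\mathbf B$, with $\mathbf B$ symmetric, then $\partial_tp=\frac12\mathrm{tr}(\mathbf B\nabla^2p)$. Integration by parts on the torus shows that the first two derivatives of $h(\mathbf w\bmod\Lambda)$ are
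$$-\tfrac12E\,\mathrm{tr}(\mathbf B\mathbf S)\qquad\text{and}\qquad-\tfrac12E\,\mathrm{tr}(\mathbf B\mathbf S\mathbf B\mathbf S).$$

In our case the covariance is $\mathbf I-t\mathbf A+t^2\mathbf A^2+O(t^3)$, and $h(\mathbf w)=\text{const}-\frac12\ln\det(\mathbf I+t\mathbf A)$. Hence
$$F'=-\tfrac12E\,\mathrm{tr}(\mathbf A+\mathbf A\mathbf S),\qquad F''=\tfrac12E\,\mathrm{tr}(\mathbf A^2+2\mathbf A^2\mathbf S+\mathbf A\mathbf S\mathbf A\mathbf S).$$
These are the stated expressions. ∎

## Appendix B: Proof of the Error Probability and Equivocation Lemma

We first prove a bound that is also used in Appendix E.

**Lemma 8.** For $0<\gamma<\gamma'$ there are $\kappa\in(0,1)$ and $c,r_0>0$ with the following property. Let $P_e(\Lambda,\gamma)<\frac12$ and $\mathcal T\subset\Lambda\setminus\{0\}$. Let the matrix $\mathbf A$ preserve the norms of all vectors in $\mathcal T\cup(\mathcal T-\mathcal T)$ up to a factor in $[1-\kappa,1+\kappa]$. Then, for $t\ge\gamma'$ and $r\ge r_0$,
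$$\Pr\Big\{\exists\lambda\in\mathcal T:\ \|\lambda\|\ge r,\ \langle\mathbf z,\mathbf A\lambda\rangle\ge\tfrac{\sqrt t}2\|\mathbf A\lambda\|^2\Big\}\le e^{-ctr^2}.$$

*Proof.* Choose $\kappa$ so that $4c_1=(1-\kappa)^2-(1+\kappa)^3\sqrt{\gamma/\gamma'}$ is positive. Consider the $\lambda\in\mathcal T$ with $r\le\|\lambda\|<(1+\kappa)r$. Let $X$ and $X'$ be the maxima of $\langle\mathbf z,\lambda\rangle$ and $\langle\mathbf z,\mathbf A\lambda\rangle$ over this shell.

Since $P_e(\Lambda,\gamma)<\frac12$, the median of $X$ is at most $\frac12\sqrt\gamma(1+\kappa)^2r^2$. Its standard deviation is at most $2r$, by the Gaussian Poincaré inequality. The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increments has a smaller expected maximum. It gives
$$EX'\le(1+\kappa)EX\le\tfrac12\sqrt\gamma(1+\kappa)^3r^2+4r.$$

Within this shell, the event of the lemma forces $X'\ge\frac12\sqrt t(1-\kappa)^2r^2$. For large $r_0$ this is at least $EX'+c_1\sqrt t\,r^2$. As $X'$ is $4r$-Lipschitz in $\mathbf z$, Gaussian concentration bounds its probability by $e^{-c_1^2tr^2/32}$. Sum over the radii $r(1+\kappa)^j$, $j\ge0$, and enlarge $r_0$. ∎

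*Proof of Lemma 2.* The largest atom of a distribution of entropy $h$ is at least $e^{-h}$. By Jensen's inequality, $1-P_e(\Lambda,\gamma)\ge e^{-F(\gamma\mathbf I)}$. This proves the first claim.

Now let $P_e(\Lambda_n,\gamma)\to0$. The minimum distance $d_n$ tends to infinity, because $P_e\ge Q(\sqrt\gamma\,d_n/2)$. Apply Lemma 8 with $\mathbf A=\mathbf I$. At noise variance $1/t\le1/\gamma'$, the ML decision has mean squared error at most $(d_n^2+1/(ct))e^{-ctd_n^2}$. This also bounds $E\,\mathrm{tr}\,\boldsymbol\Sigma$. For a fixed lattice, $F(t\mathbf I)\to0$ as $t\to\infty$. By Lemma 1,
$$F(\gamma'\mathbf I)\le\tfrac12\int_{\gamma'}^\infty\Big(d_n^2+\frac1{ct}\Big)e^{-ctd_n^2}\,dt\to0.\qquad∎$$

## Appendix C: Proof of the Rotated Equivocation Lemma

Step 1 follows the usual overlap concentration argument [17]. Identifying a convex limit from an equation for its gradient is an idea from the Hamilton–Jacobi approach to inference [18].

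Both sides of the lemma are $\frac12$-Lipschitz in the $W_1$ distance between the laws of the log-gains. We may therefore assume that the gains take a value $g_a$ on each of $k$ blocks, of sizes $n_a$ with $n_a/n\to p_a>0$. Regard $f_n$ as a function on $(0,\infty)^k$. By (9), it suffices to identify any locally uniform subsequential limit $f$. This limit is convex, and $f(\gamma,\dots,\gamma)=\phi(\gamma)$.

*Step 1: concentration.* We have $f_n=E\{\mathcal L\}$, where
$$\mathcal L=\frac1n\ln\sum_{\lambda\in\Lambda_n}\exp\Big(\langle\mathbf z,\mathbf H\mathbf U\lambda\rangle-\tfrac12\|\mathbf H\mathbf U\lambda\|^2\Big).$$
The normalized summands form the conditional law of $\mathbf z'=\mathbf z-\mathbf H\mathbf U\lambda$. Write $E'$ for the average under this law.

The gradients of $n\mathcal L$ in $\mathbf z$ and in $\mathbf U$ are $E'\{\mathbf z-\mathbf z'\}$ and $E'\{\mathbf H\mathbf z'\lambda^T\}$. Both $\mathbf z$ and $\mathbf z'$ are standard Gaussian, so the mean squared norms of these gradients are $O(n)$ and $O(n^2)$. The Poincaré constants of the Gaussian measure and of $SO(n)$ are $1$ and $O(1/n)$ [19]. Hence $\mathrm{Var}(\mathcal L)=O(1/n)$.

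Let $h_a=\sqrt{g_a}$, and let a subscript $a$ on a vector denote its block. Then
$$h_a\frac{\partial\mathcal L}{\partial h_a}=\frac{\langle\mathbf z_a,\mathbf m_a\rangle-E'\|\mathbf z'_a\|^2}n,\qquad \frac{\partial^2\mathcal L}{\partial h_a^2}\ge-\frac{E'\|\mathbf z_a-\mathbf z_a'\|^2}{nh_a^2}.$$
By the second bound, $\partial\mathcal L/\partial h_a$ lies between its two difference quotients of step $\zeta$, up to errors of mean $O(\zeta)$. Let $n\to\infty$ and then $\zeta\to0$. At any point where $f$ is differentiable, $\partial\mathcal L/\partial h_a$ converges in $L^1$ to a constant.

Since $E'\|\mathbf z'_a\|^2/n_a\to1$ in $L^2$, the variable $\langle\mathbf z_a,\mathbf m_a\rangle/n_a$ converges in $L^1$ to a constant. So does its conditional mean $\|\mathbf m_a\|^2/n_a$. The block average of the $\Gamma_{ii}$ is $(E'\|\mathbf z'_a\|^2-\|\mathbf m_a\|^2)/n_a$. It therefore converges to a constant $q_a$. The convergence holds in $L^2$, because this average lies between $0$ and $E'\|\mathbf z'_a\|^2/n_a$.

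*Step 2: the gradient.* By (10) and Fatou's lemma, $\liminf E\|\boldsymbol\Gamma\|_F^2/n^2=0$ at almost every point. Average (11) over two blocks, and put $v_a=q_a/g_a$. By (8) and convexity, $v_a=-(2/p_a)\partial_af$. We obtain, almost everywhere,
$$v_b-v_a=(g_a-g_b)v_av_b.$$
Thus $v_a=1/(g_a+\beta)$ for a common $\beta\in[0,\infty]$.

The subdifferential of $f$ is the convex hull of the limits of its gradients, taken outside any given null set [20, Thm. 2.5.1]. At every point, each subgradient therefore has coordinates $-\frac12p_av(g_a)$, where
$$v(x)=\sum_j\frac{\theta_j}{x+\beta_j},\qquad\theta_j>0,\quad\sum_j\theta_j=1.\tag{15}$$
At least one subgradient has a single term. If $v\not\equiv0$, the Cauchy–Schwarz inequality gives $-v'\ge v^2$. So $1/v(x)-x$ is nondecreasing, and it is strictly increasing if two of the $\beta_j$ differ.

Fix $\eta>0$ and a compact cube $J^k\subset(0,\infty)^k$. Put
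$$\psi_P(\mathbf g)=R(P)-\tfrac12\sum_ap_a\ln(1+Pg_a).$$

*Step 3: the lower bound.* Minimize $f+\frac{1+\eta}2\sum_ap_a\ln(1+Pg_a)$ over $J^k$. Suppose that $g_a<g_b$ at a minimizer. Then $g_a$ can be increased and $g_b$ decreased, so some subgradient satisfies
$$v(g_a)\le\frac{1+\eta}{g_a+1/P},\qquad v(g_b)\ge\frac{1+\eta}{g_b+1/P}.$$
This gives $1/v(g_b)-1/v(g_a)<g_b-g_a$, contrary to Step 2. The minimum is therefore attained on the diagonal, where it is at least $R(P)$. Letting $\eta\downarrow0$ gives $f\ge\psi_P$.

*Step 4: the upper bound.* On the diagonal, Lemma 1 and Cauchy–Schwarz give $f_n''\ge2(f_n')^2$. Hence $e^{-2\phi}$ is concave, as in Costa's inequality [21]. It is also positive and nondecreasing, so it is the infimum of its affine majorants $A+B\gamma$ with $A,B>0$. Each such majorant satisfies $e^{-2R(B/A)}\le A$. It follows that $\phi=\sup_P\psi_P$ on the diagonal.

By compactness, there are distinct $P_1,\dots,P_l$, with $l\ge2$, such that $\max_j\psi_{P_j}\ge\phi-\eta$ on the diagonal of $J^k$. For large $N$, the function
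$$w=\frac1N\ln\sum_je^{N\psi_{P_j}}$$
lies between $\max_j\psi_{P_j}$ and $\max_j\psi_{P_j}+\eta$. At each point its gradient has the form of Step 2, with $\beta_j=1/P_j$ in (15).

Suppose that $g_a<g_b$ at a maximizer of $f-w$ on $J^k$. Let $v$ describe the gradient of $w$ there, and take a single-term subgradient of $f$ with parameter $\beta$. Increasing $g_a$ and decreasing $g_b$ show that
$$v(g_a)\le\frac1{g_a+\beta},\qquad v(g_b)\ge\frac1{g_b+\beta}.$$
Thus $1/v(g_b)-g_b\le\beta\le1/v(g_a)-g_a$, which contradicts strict monotonicity. The maximum is therefore attained on the diagonal, and $f\le w+\eta\le\sup_P\psi_P+2\eta$. ∎

## Appendix D: Proof of the Smoothing Lemma

Shrink $\mathcal A$ so that $r-1\le\|\mathbf w\|\le r$ on it, for some positive integer $r\le\sqrt{ns}+1$. For large $n$ we can keep $\Pr\{\mathcal A\}\ge n^{-2}$. Let $\nu$ be the law of $\mathbf w$ given $\mathcal A$, and let $s_0=r^2/n$.

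Give the direction of $\mathbf w$ an independent length, chosen so that the resulting vector $\boldsymbol\xi$ is $\mathcal N(0,s_0\mathbf I)$. Then $E\{\|\mathbf w-\boldsymbol\xi\|^2\mid\mathcal A\}=O(1)$. The law of $\boldsymbol\xi$ given $\mathcal A$ has relative entropy at most $2\ln n$ with respect to $\mathcal N(0,s_0\mathbf I)$. Talagrand's inequality [22] bounds $W_2^2$ by $2s_0$ times this relative entropy. Hence
$$W_2^2\big(\nu,\mathcal N(0,s_0\mathbf I)\big)=O(\ln n).$$

Let $\nu'=\nu*\mathcal N(0,(s'-s_0)\mathbf I)$. Joint convexity of relative entropy, applied to an optimal coupling, gives
$$D\big(\mathcal N(0,s'\mathbf I)\,\|\,\nu'\big)\le\frac{W_2^2(\nu,\mathcal N(0,s_0\mathbf I))}{2(s'-s_0)}=O(\ln n).$$
Reduction modulo $\Lambda_n$ does not increase this quantity. The reduction of $\nu'$ has density at most $n^2e^\ell$ with respect to $\mathrm{unif}$, and the claim follows. ∎

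## Appendix E: Proof of the Near Errors Lemma

Choose $\gamma,\gamma',g_1$ with $\mu_d<\gamma<\gamma'<E\min(\rho G,g_1)$, and take $\kappa$ from Lemma 8.

Let $N(r)$ be the number of lattice points of norm at most $r\sqrt n$. For large $n$, they form a code of power at most $r^2$ with error probability below $\frac12$ at noise variance $1/\gamma$. Fano's inequality and a covering by balls of radius $\sqrt n$ give, respectively,
$$N(r)\le4(1+\gamma r^2)^n,\qquad N(r)\le(1+2r)^nN(2).\tag{16}$$

*Short vectors keep their lengths.* Put
$$t=\frac1n\sum_i\min(g_i,g_1),\qquad\mathbf A=\mathrm{diag}\big(\sqrt{\min(g_i,g_1)/t}\big)\,\mathbf U.$$
For large $n$ we have $t\ge\gamma'$. By concentration on the sphere, $\mathbf A$ preserves the norm of a fixed vector up to a factor $1\pm\kappa$, except with probability $2e^{-c_2n}$.

By (16), we can fix $r>0$ with $N(4r)\le4e^{c_2n/2}$. Let $\mathcal T$ be the set of nonzero lattice points of norm at most $2r\sqrt n$. By the union bound, $\mathbf A$ satisfies the hypothesis of Lemma 8 with probability $1-o(1)$.

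*Long vectors stay long.* Consider the directions in which the sphere of radius $\|\lambda\|$ lies inside the ellipsoid $\{\|\mathbf H\mathbf x\|^2\le\eta n\}$. The corresponding sector of the ball also lies inside it. Comparing volumes gives
$$\Pr\{\|\mathbf H\mathbf U\lambda\|^2\le\eta n\}\le\frac{(\eta n)^{n/2}}{\|\lambda\|^n\det\mathbf H}.$$
By (16), the sum of these bounds over a shell $2^jr\sqrt n<\|\lambda\|\le2^{j+1}r\sqrt n$, $j\ge0$, is at most
$$\big(\sqrt\eta\,(4+1/r)\big)^n\,\frac{N(2)}{\det\mathbf H}.$$
Since $\det\mathbf H\ge e^{-O(n)}$, this is at most $2^{-n}$ for small $\eta$. Only $O(\ln n)$ shells are relevant, because $g_i\ge n^{-b}$. So, with probability $1-o(1)$, every lattice point with $\|\mathbf H\mathbf U\lambda\|^2\le\eta n$ has $\|\lambda\|\le r\sqrt n$.

*The decoder.* First find the point $\hat{\mathbf x}$ with $\mathbf y=\mathbf H\mathbf U\hat{\mathbf x}+\mathbf z'$. Next, scale the coordinates of $\mathbf y$ and add independent noise, to obtain $\sqrt t\,\mathbf A\mathbf x+\tilde{\mathbf z}$. Here $\tilde{\mathbf z}$ is standard Gaussian and independent of $\mathbf U$. Finally, use this output to make an ML decision among the lattice points within distance $r\sqrt n$ of $\hat{\mathbf x}$.

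Suppose that $\|\mathbf z-\mathbf z'\|^2\le\eta n$ and that the two events above hold. Then $\mathbf x$ is a candidate, and every other candidate differs from it by an element of $\mathcal T$. By Lemma 8, the probability that some element of $\mathcal T$ causes an error is at most $e^{-ctd_n^2}\to0$, where $d_n$ is the minimum distance. The ML decoder is at least as good as this decoder. ∎

## Appendix F: Proof of the Dichotomy Lemma

By (10), we can choose $t_n\in[1-n^{-3/4},1]$ with $E\|\boldsymbol\Gamma(t_n\mathbf g)\|_F^2\le2n^{7/4}$. Write $\mathbf g$ for $t_n\mathbf g$.

*Step 1: stability of (6).* By (5) and (6), there are $P_1<P_2$ with $K(P_1)>1+\mu_dP_1$ and $K(P_2)>\mu_s+P_2$. The function $R$ is upper semicontinuous, so $C-R$ has a positive minimum on $[P_1,P_2]$.

Let $E\ln G'=0$, and let the laws of $\ln G'$ and $\ln G$ be within $\tau$ in $W_1$. Replacing $G$ by $G'$ changes $C$ by at most $\tau/2$. For small $\tau$, the three inequalities above therefore persist. The new $K$ is concave, with $K(0)=1$ and $K(P)\ge P$. Hence it is at least $1+\mu_dP$ on $(0,P_1]$, and at least $\mu_s+P$ on $[P_2,\infty)$. By (4) and Lemma 3, $f_n(\mathbf g')\to0$ whenever $\mathbf g'\to G'$.

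*Step 2: the $q_i$ are nearly equal.* Let $\bar q$ be their average, and put $g_i'=g_ie^{\tau(\bar q-q_i)}$. The empirical laws of the $\ln g_i'$ are relatively compact in $W_1$, and Step 1 covers all their limit points. So $f_n(\mathbf g')\to0$. By convexity, (8) and $f_n\ge0$,
$$f_n(\mathbf g')\ge-\frac1{2n}\sum_iq_i\big(e^{\tau(\bar q-q_i)}-1\big)\ge\frac\tau{2n}\sum_i(q_i-\bar q)^2-\frac{\tau^2}2.$$
Since $\tau$ is arbitrarily small, $\frac1n\sum_i(q_i-\bar q)^2\to0$.

*Step 3: the rotation identity.* Rewrite (11) as
$$(g_i/g_j-1)(q_j-c_{ij})=q_i-q_j.$$
We always have $|q_j-c_{ij}|\le6$, because $E\Gamma_{ii}^2\le Ez_i^4=3$. Since $G$ has no atoms, the pairs with $|g_i/g_j-1|\le\zeta$ form an arbitrarily small fraction of all pairs when $\zeta$ is small and $n$ is large. By Step 2, the average of $q_j-c_{ij}$ over all pairs therefore tends to zero.

With $T=\frac1n\mathrm{tr}\,\boldsymbol\Gamma$, this average is $E\{T-T^2\}-E\|\boldsymbol\Gamma\|_F^2/n^2$. Also, $1-T-\|\mathbf m\|^2/n$ is the conditional mean of $1-\|\mathbf z\|^2/n$, so it tends to zero in $L^2$. As $T$ is bounded in $L^2$, we conclude that
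$$E\{T\,\|\mathbf m\|^2/n\}\to0.\tag{17}$$

*Step 4: conclusion.* We may assume $|B_{ii}|\le1$. Given the observation, $\|\mathbf z-\mathbf z'\|^2$ has mean $2nT$, and $\mathbf z^T\mathbf B\mathbf z'$ has second moment at most $\|\boldsymbol\Gamma+\mathbf m\mathbf m^T\|_F^2$. The conditional probability of the event in the lemma is thus at most
$$\frac1\eta\min\Big\{2T,\ \frac{\|\mathbf m\|^2+\|\boldsymbol\Gamma\|_F}n\Big\}\le\frac1\eta\Big(\sqrt{2T\|\mathbf m\|^2/n}+\frac{\|\boldsymbol\Gamma\|_F}n\Big).$$
Its mean tends to zero, by (17) and the choice of $t_n$. ∎

## Appendix G: Proof of the Far Errors Lemma

*Step 1: small periodic sets are rarely hit.* We claim that there is $c>0$ such that, for large $n$,
$$\mathrm{unif}(\mathcal B)\le e^{-\tau\sqrt n/2}\quad\Longrightarrow\quad\Pr\{\boldsymbol\xi\in\mathcal B\}\le e^{-c\sqrt n}.\tag{18}$$
Here $\mathcal B$ is any $\Lambda_n$-periodic set, and $\boldsymbol\xi\sim\mathcal N(0,s'\mathbf I)$ with any $s'\ge s$. We may assume $\mathrm{unif}(\mathcal B)>0$.

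Fix $s_1\in(\mu_s,s)$. Write $\boldsymbol\xi=\boldsymbol\xi_1+\boldsymbol\xi_2$, with independent Gaussian terms of variances $s_1$ and $s'-s_1$. Let $u(\mathbf x)=\Pr\{\mathbf x+\boldsymbol\xi_2\in\mathcal B\}$. By Markov's inequality, the set $\{u>e^{-\tau\sqrt n/4}\}$ has uniform measure at most $e^{-\tau\sqrt n/4}$. By data processing, $\boldsymbol\xi_1$ falls in this set with probability at most
$$\frac{D_n(s_1)+\ln2}{\tau\sqrt n/4}\to0.$$
The median of $Q^{-1}(u(\boldsymbol\xi_1))$ is therefore at least $a_n=Q^{-1}(e^{-\tau\sqrt n/4})$, which is of order $n^{1/4}$.

By the Neyman–Pearson lemma for two shifted Gaussians, $Q^{-1}\circ u$ is $(s'-s_1)^{-1/2}$-Lipschitz. Gaussian concentration now gives
$$\Pr\{\boldsymbol\xi\in\mathcal B\}=E\{u(\boldsymbol\xi_1)\}\le Q(a_n/2)+\exp\Big(-\frac{(s-s_1)a_n^2}{8s_1}\Big).$$
This proves (18).

*Step 2: a radial function for each slab.* Let $\Delta=n^{-2}/2$. Cut $\mathcal E$ into polynomially many slabs
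$$\mathcal E_t=\mathcal E\cap\{t\le\langle\mathbf x,\mathbf e\rangle<t+\Delta\},\qquad\sqrt{ns}\le t\le n^b.$$
Fix one slab. Let $\mathcal S$ be the $\Delta$-neighborhood, within $\mathbf e^\perp$, of its projection on $\mathbf e^\perp$. Let $\psi(r)$ be the fraction of the sphere of radius $r$ in $\mathbf e^\perp$ that lies in $\mathcal S$.

The cylinder $\mathcal S+[t,t+\Delta)\mathbf e$ is contained in $\mathcal E^+$. The areas of the unit spheres in $\mathbb R^n$ and $\mathbb R^{n-1}$ have ratio at most $\pi$. Hence
$$\int_{\mathbb R^n}\psi(\|\mathbf x\|)\,d\mathbf x\le\pi(n^b+1)\,\mathrm{vol}_{n-1}(\mathcal S)\le\frac{\pi(n^b+1)}\Delta\,\mathrm{vol}(\mathcal E^+).$$
The periodic function $\Psi(\mathbf x)=\sum_\lambda\psi(\|\lambda-\mathbf x\|)$ thus has mean at most $n^{O(1)}e^{-\tau\sqrt n}$ on the torus. For large $n$, (18) applies to $\mathcal B=\{\Psi>e^{-\tau\sqrt n/4}\}$.

*Step 3: conditioning on one direction.* Let $\boldsymbol\theta=\mathbf U^T\mathbf e$ and $\boldsymbol\xi=\ell\boldsymbol\theta$. The length $\ell$ is independent of $\mathbf U$, and is chosen so that $\boldsymbol\xi\sim\mathcal N(0,(t^2/n)\mathbf I)$. The event $\mathcal J=\{t\le\ell<t+\Delta\}$ has probability at least $n^{-O(1)}$.

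Condition on $\boldsymbol\theta$ and on a value of $\ell$ in $\mathcal J$. For a lattice point $\lambda$, we have
$$\mathbf U\lambda=\langle\lambda,\boldsymbol\theta\rangle\mathbf e+r\boldsymbol\omega,$$
where $r$ is determined and $\boldsymbol\omega$ is uniform on the unit sphere of $\mathbf e^\perp$. If $\mathbf U\lambda\in\mathcal E_t$, then $|\langle\lambda,\boldsymbol\theta\rangle-\ell|\le\Delta$. It follows that $r\le\|\lambda-\boldsymbol\xi\|\le r+\Delta$, and so $\|\lambda-\boldsymbol\xi\|\,\boldsymbol\omega\in\mathcal S$. The conditional probability of $\mathbf U\lambda\in\mathcal E_t$ is therefore at most $\psi(\|\lambda-\boldsymbol\xi\|)$.

Since $\mathcal J$ is independent of $\mathbf U$, the union bound and (18) give
$$\Pr\{\mathbf U\Lambda_n\cap\mathcal E_t\ne\emptyset\}\le E\{\min(1,\Psi(\boldsymbol\xi))\mid\mathcal J\}\le e^{-\tau\sqrt n/4}+n^{O(1)}e^{-c\sqrt n}.$$
Summing over the slabs completes the proof. ∎
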